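# ADAPTATION AND LEAST FAVORABLE SUBMODELS IN COX'S MODEL WITH BOUNDED COVARIATES

Claude

*Autonomous unpublished manuscript*

Through each point of Cox's regression model passes a parametric submodel which has, at that point, no more information about the regression parameter than the full model. We ask which submodels have this property at all of their points, allowing the baseline hazard to depend on the regression parameter. We assume a bounded, nondegenerate covariate, censoring independent of it, and finite follow-up. A regular parametric submodel of this kind exists if and only if the covariate is scalar or elliptically distributed, and in that case a reparametrization of the baseline hazard makes the whole model adaptive. In all other cases we describe the smallest closed submodel of this kind through a given point. Apart from restricting the support of the hazard, it imposes at most $k-3$ constraints, where $k$ is the lowest order at which the covariate's moments are not elliptical. There are no such constraints for three or more samples, for a vector covariate with a nonzero third central moment, or for a randomized two-arm trial with a further covariate. In these cases the only closed submodel of this kind containing a positive hazard is the full model.

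*AMS 2020 subject classifications.* 62G20, 62N02.

*Key words and phrases.* Adaptation, elliptical distribution, least favorable submodel, Lie bracket, orthogonal parameters, partial likelihood.

## 1. Introduction.

Stein (1956) proposed that a problem with an infinite-dimensional nuisance parameter be judged by its hardest parametric subproblem. Begun, Hall, Huang and Wellner (1983), hereafter BHHW, made this a calculation in which a projection yields a least favorable direction $\beta^*$ and an information bound $I_*$. For the model of Cox (1972) they found both explicitly, and noted that partial likelihood attains the bound although the condition for adaptation fails. Submodels having the direction $\beta^*$ at a given point are now a standard tool (Severini and Wong, 1992; Murphy and van der Vaart, 2000). Partial likelihood has also been compared with particular parametric models (Kalbfleisch, 1974; Efron, 1977; Oakes, 1977; Jullum and Hjort, 2019) and with growing sequences of them (Lee, Stoltenberg and Mykland, 2025).

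The hardest submodel, however, is chosen with the true parameter in hand, whereas a statistician must adopt a submodel without knowing which of its points is true. Is there an assumption about the baseline hazard, possibly involving the regression parameter $\theta$, which adds no information about $\theta$ *wherever it holds*?

For real $\theta$ one can follow $\beta^*$ by solving an ordinary differential equation. This is the idea behind the orthogonal parameters of Cox and Reid (1987) and the universal least favorable submodels of van der Laan and Gruber (2016). For vector $\theta$, Cox and Reid pointed out that the corresponding equations need not be compatible. It does not seem to be known when they are compatible in Cox's model, or how large a submodel must be when they are not.

We answer both questions for bounded covariates, censoring independent of the covariates, and finite follow-up. Section 3 treats parametric submodels and shows that, for vector $\theta$, compatibility is equivalent to elliptical symmetry of the covariate. Section 4 treats arbitrary closed submodels and shows that without compatibility almost nothing can be assumed about the hazard.

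The method is to move $\theta$ around a small loop while the hazard follows $\beta^*$. In general a different hazard comes back, and the submodel must contain it too. The infinitesimal changes obtained in this way form a Lie algebra. At $\theta=0$ it consists of polynomial vector fields on a line, and its closure can be found algebraically.

Four choices of the covariate $Z\in R^r$ will serve as illustrations.

EXAMPLE 1. *Two samples.* Here $r=1$ and $Z$ is a group indicator.

EXAMPLE 2. *Three or more samples.* There are $r+1\ge3$ groups, and $Z$ lists the indicators of all but one.

EXAMPLE 3. *A randomized trial with covariates.* Here $r\ge2$, and the treatment $Z_1=\pm1$ is independent of $Z_2$.

EXAMPLE 4. *Circular designs.* Here $Z$ is uniform on a circle, or on the vertices of a regular $N$-gon.

## 2. Preliminaries; information in submodels.

We observe independent copies of $(T,\Delta,Z)$, where $T=\min(X^0,Y)$ and $\Delta=1\{X^0\le Y\}$. Given $Z=z$, the survival time $X^0$ has hazard $e^{\theta\cdot z}\lambda(t)$, with $\theta\in R^r$. Put $\Lambda(t)=\int_0^t\lambda$ and $\bar C(t)=P(Y\ge t)$. The laws of $Z$ and $Y$ are fixed, and the following is assumed throughout.

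ASSUMPTION C. The covariate satisfies $|Z|\le z_*<\infty$ and has a nonsingular covariance matrix $\Sigma$. The censoring time $Y$ is independent of $(X^0,Z)$, takes values in a finite interval $[0,\tau]$, and satisfies $P(Y=\tau)>0$. Finally, $0<\Lambda(\tau)<\infty$.

We use the root hazard $\xi=\lambda^{1/2}$ as the nonparametric component. The model is then the subset
$$\mathscr M=\{(\theta,\xi):\xi\ge0,\ \|\xi\|>0\}$$
of the Hilbert space $\mathbb H=R^r\times L^2[0,\tau]$. Let $\mu$ be the product of the law of $Z$ with Lebesgue measure when $\delta=1$, and with the law of $Y$ when $\delta=0$. The root density with respect to $\mu$ is
$$f^{1/2}(t,\delta,z)=\{\bar C(t)^{1/2}e^{\theta\cdot z/2}\xi(t)\}^{\delta}\exp\{-\tfrac12e^{\theta\cdot z}\Lambda(t)\}.\tag{2.1}$$

Write $E_{\theta,u}$ for expectation after the law of $Z$ has been reweighted in proportion to $\exp(\theta\cdot Z-ue^{\theta\cdot Z})$. This is the covariate law of a subject who fails when $\Lambda=u$. Define
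$$m(\theta,u)=E_{\theta,u}Z,\qquad a(\theta,u)=\int_0^um(\theta,y)\,dy,\qquad M_0(t)=E\{e^{\theta\cdot Z}1(T\ge t)\}.$$
The functions $m$ and $a$ are real analytic on $R^r\times R$, and $|m|\le z_*$. The function $M_0$ is bounded away from $0$ and $\infty$ on $[0,\tau]$. For functions of $(\theta,u)$, a prime denotes $\partial_u$ and $\partial_i$ denotes $\partial/\partial\theta_i$.

The first proposition restates (3.3), (6.5) and (6.6) of BHHW in these coordinates.

PROPOSITION 2.1. *Formula (2.1) defines a smooth map from $\mathbb H$ to $L^2(\mu)$. At a point of $\mathscr M$, its derivative $\alpha$ in the direction $(h,\beta)$ satisfies*
$$4\|\alpha\|_\mu^2=h^TI_*h+4\int_0^\tau(\beta+h\cdot\beta^*)^2M_0\,dt,\tag{2.2}$$
*where $\beta^*=\frac12m(\theta,\Lambda)\xi$ and $I_*=\int_0^\tau\operatorname{Cov}_{\theta,\Lambda(t)}(Z)\,M_0\,d\Lambda$.*

A *submodel* is any nonempty subset $\mathscr Q$ of $\mathscr M$. It is *closed* if it is closed in $\mathscr M$, and *locally closed* if it is relatively closed in some open subset of $\mathbb H$. By Proposition 2.1, submodels closed in Hellinger distance are closed.

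DEFINITION 2.1. The tangent set $\mathscr T(x)$ of $\mathscr Q$ at $x\in\mathscr Q$ consists of all limits in $\mathbb H$ of $(x_n-x)/s_n$, with $x_n\in\mathscr Q$ and $s_n\downarrow0$. The submodel is *least favorable at $x$* if
$$\inf\{4\|\alpha\|_\mu^2:(h,\beta)\in\mathscr T(x)\}=h^TI_*h\quad\text{for every }h\in R^r.$$
It is *least favorable* if this holds at each of its points.

The tangent set is a closed cone; we do not require it to be linear. By (2.2), $\mathscr Q$ is least favorable at $x$ if and only if
$$(h,-h\cdot\beta^*)\in\mathscr T(x)\quad\text{for every }h\in R^r.\tag{2.3}$$

In the direction (2.3), $\Lambda(t)$ changes at the rate $-h\cdot a(\theta,\Lambda(t))$. Thus each pair $(\theta,\Lambda(t))$ follows the same vector field
$$V_h=\sum_ih_iV_i,\qquad V_i=\partial_i-a_i(\theta,u)\,\partial_u.$$
Since $|a'|\le z_*$, its flow exists for all time. We write the time-one map as $(\theta,u)\mapsto(\theta+h,\Phi_{\theta,h}(u))$. The function $\Phi_{\theta,h}$ is an increasing bijection of $[0,\infty)$, analytic in all its variables, and
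$$|\log\Phi_{\theta,h}'|\le z_*|h|.\tag{2.4}$$

To describe how these flows fail to commute, introduce the antisymmetric bilinear operator
$$B(v,w)(u)=\int_0^u\!\!\int_0^s y\,\{v'(s)w'(y)-w'(s)v'(y)\}\,dy\,ds.$$
On monomials,
$$B(u^i,u^j)=\frac{ij(i-j)}{(i+1)(j+1)(i+j+1)}\,u^{i+j+1}.\tag{2.5}$$

PROPOSITION 2.2. *We have $[V_i,V_j]=\omega_{ij}\,\partial_u$, where $\omega_{ij}(\theta,\cdot)=B(m_i(\theta,\cdot),m_j(\theta,\cdot))$.*

## 3. Main results: parametric submodels.

A *regular parametric submodel* is a $C^1$ map $(\theta,\eta)\mapsto(\theta,\xi_{\theta,\eta})\in\mathscr M$ with injective derivative, defined on an open subset of $R^r\times R^s$, $s\ge0$. Let $I$ be its Fisher information matrix for $\theta$ when $\eta$ is unknown. The image of a small parameter neighborhood is locally closed, and its tangent sets are the ranges of the derivative. The infimum in Definition 2.1 is then $h^TIh$. Hence $I\ge I_*$, with equality exactly where this image is least favorable.

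The partial likelihood estimator has asymptotic covariance $I_*^{-1}$ (Andersen and Gill, 1982). So $I=I_*$ also means that this estimator is fully efficient in the submodel.

DEFINITION 3.1. An *adaptive form* of the model is a $C^1$ diffeomorphism $(\theta,\gamma)\mapsto(\theta,\xi_{\theta,\gamma})$ of $\mathbb H$, carrying $\mathscr M$ onto itself, such that $I=I_*$ throughout each submodel obtained by fixing $\gamma$.

By (2.2), this says that the score for $\theta$ at fixed $\gamma$ is the effective score. It is the adaptation condition (3.12) of BHHW, with $\gamma$ as the nonparametric component.

Call $Z$ *elliptical* if the law of $\Sigma^{-1/2}(Z-EZ)$ is invariant under orthogonal maps.

THEOREM 3.1. *Under Assumption C the following are equivalent.*

(i) *Either $r=1$ or $Z$ is elliptical.*

(ii) *The model has an adaptive form.*

(iii) *Some regular parametric submodel has $I=I_*$ on a nonempty open set of parameter values.*

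*When they hold, an adaptive form is given by*
$$\Lambda(t)=\Phi_{0,\theta}\Big(\int_0^t\gamma^2\Big).\tag{3.1}$$
*When they fail, $I\ne I_*$ on a dense open set of parameter values in every regular parametric submodel.*

The next result measures how quickly a submodel must move away from the bound.

THEOREM 3.2. *Suppose that Assumption C holds and that the $C^2$ submodel $\theta\mapsto(\theta,\xi_\theta)$ has $I=I_*$ at $\theta_0$. As $\epsilon\to0$, the mean of $\operatorname{tr}(I-I_*)$ over the sphere $|\theta-\theta_0|=\epsilon$ is at least*
$$\frac{\epsilon^2}{2r}\sum_{i<j}\int_0^\tau\omega_{ij}'(\theta_0,\Lambda)^2M_0\,d\Lambda+o(\epsilon^2),\tag{3.2}$$
*where $\Lambda$ and $M_0$ are evaluated at $\theta_0$. Through every point of $\mathscr M$ there is such a submodel attaining (3.2).*

REMARK 3.1. Theorem 3.1 is consistent with the failure of adaptation found by BHHW, which concerns the original baseline. With two samples that failure can be removed by changing the nonparametric component. With three samples it cannot.

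REMARK 3.2. By Proposition 2.2, $\omega$ vanishes whenever the inverse regression curve $u\mapsto m(\theta,u)$ lies on a line. The connection between elliptical laws and linear regressions is classical (Eaton, 1986) and underlies sliced inverse regression (Li, 1991).

## 4. Main results: nonparametric submodels.

When (i) of Theorem 3.1 fails, one might still expect some infinite-dimensional restriction to leave the information unchanged. We now determine how much room there is for this.

For $r\ge2$, let $k$ be the smallest integer such that $E\{\theta\cdot(Z-EZ)\}^k$ is not constant on the ellipsoid $\theta^T\Sigma\theta=1$. Then $k\ge3$, with equality exactly when some linear combination of the covariates has a nonzero third central moment. Bounded laws are determined by their moments, so $k$ is finite exactly when $Z$ is not elliptical.

THEOREM 4.1. *Suppose that Assumption C holds, that $r\ge2$, and that $Z$ is not elliptical. There are an integer $d$, with $0\le d\le k-3$, and analytic functions*
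$$0<u_1(\theta)<\cdots<u_d(\theta),\qquad\theta\in R^r,$$
*depending only on the law of $Z$, with the following property. If $\mathscr Q$ is locally closed and least favorable, then its tangent set at any $(\theta,\xi)\in\mathscr Q$ contains every $(h,\beta)$ such that $\beta=0$ a.e. on $\{\xi=0\}$ and*
$$\int_{\{\Lambda\le u_j(\theta)\}}(\beta+h\cdot\beta^*)\,\xi\,dt=0\quad\text{whenever }u_j(\theta)\le\Lambda(\tau).\tag{4.1}$$

THEOREM 4.2. *Under the same hypotheses, each $x_0=(\theta_0,\xi_0)\in\mathscr M$ lies in a smallest closed least favorable submodel $\mathscr Q(x_0)$. It consists of all $(\theta,\xi)\in\mathscr M$ such that $\xi=0$ a.e. on $\{\xi_0=0\}$ and, for all $t\le\tau$ and $j\le d$,*
$$\begin{aligned}\Lambda_0(t)\le u_j(\theta_0)&\ \Longrightarrow\ \Lambda(t)\le u_j(\theta),\\ \Lambda_0(t)\ge u_j(\theta_0)&\ \Longrightarrow\ \Lambda(t)\ge u_j(\theta).\end{aligned}\tag{4.2}$$

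Thus the most that can be specified is a set on which the hazard vanishes, together with the times at which $\Lambda$ reaches $d$ particular levels.

COROLLARY 4.1. *Suppose in addition that $d=0$, as is always the case when $k=3$.*

(a) *The only closed least favorable submodel containing an a.e. positive hazard is $\mathscr M$.*

(b) *A locally closed least favorable submodel contains a neighborhood in $\mathscr M$ of each of its points with an a.e. positive hazard.*

(c) *Let $\Psi$ be a real function, Fréchet differentiable on an open set containing $\mathscr M$. If its derivative in every direction $(h,-h\cdot\beta^*)$ vanishes throughout $\mathscr M$, then $\Psi$ is constant on $\mathscr M$.*

REMARK 4.1. In the joint bounds of BHHW (Remarks 4.1 and 4.5), the derivative in (c) determines the asymptotic covariance between efficient estimates of $\Psi$ and $\theta$. So when $d=0$ there is not even one nonconstant smooth real parameter that is everywhere orthogonal to $\theta$.

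REMARK 4.2. We know of no covariate law with $d>0$, but have not excluded one. BHHW allow unbounded covariates and covariate-dependent censoring, and we make no claim about those cases. The results concern exact equality of information and do not imply that partial likelihood loses much.

## 5. Proofs.

PROOF OF PROPOSITION 2.1. The map $\xi\mapsto\Lambda$ is continuous and quadratic from $L^2[0,\tau]$ to $C[0,\tau]$. So (2.1) is the product of $\xi^\delta$ with a smooth map into $L^\infty(\mu)$, and is smooth.

If $\beta$ vanishes on $\{\xi=0\}$, put $\psi=h\cdot z+2\beta/\xi$ on $\{\xi>0\}$. Then
$$2\alpha=f^{1/2}\Big\{\delta\psi(t,z)-\int_0^t\psi(\cdot,z)e^{\theta\cdot z}\,d\Lambda\Big\}.$$
The expression in braces is a counting process martingale integral, with second moment $E\int_0^T\psi^2e^{\theta\cdot Z}d\Lambda$. Hence
$$4\|\alpha\|_\mu^2=\int_0^\tau E_{\theta,\Lambda(t)}(h\cdot Z\,\xi+2\beta)^2M_0\,dt.\tag{a}$$
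A component of $\beta$ on $\{\xi=0\}$ contributes a function supported on $\{\delta=1,\ \xi(t)=0\}$, with squared norm $\int_{\{\xi=0\}}\beta^2M_0\,dt$. Thus (a) holds for every $\beta$. Splitting the expectation into a variance and a squared mean gives (2.2). □

PROOF OF PROPOSITION 2.2. Put $w=e^{\theta\cdot Z}$. Differentiating the weights gives
$$m_i'=-\operatorname{Cov}_{\theta,u}(Z_i,w),\qquad\partial_jm_i=\operatorname{Cov}_{\theta,u}(Z_i,Z_j-uZ_jw).\tag{5.1}$$
It follows that $\partial_jm_i-\partial_im_j=u(m_jm_i'-m_im_j')$. Now $\omega_{ij}=\partial_ja_i-\partial_ia_j+a_im_j-a_jm_i$ vanishes at $u=0$, and
$$\begin{aligned}\omega_{ij}'&=\partial_jm_i-\partial_im_j+a_im_j'-a_jm_i'\\&=m_i'(um_j-a_j)-m_j'(um_i-a_i).\end{aligned}\tag{5.2}$$
Since $um-a=\int_0^uy\,m'(\theta,y)\,dy$, the result follows. □

The next two lemmas are versions of the invariance and bracket theorems of Bony (1969) and Brezis (1970). We prove them for the tangent sets used here.

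LEMMA 5.1. *Let $\mathscr Q$ be relatively closed in an open set $O\subset\mathbb H$. Let $N$ be a locally Lipschitz vector field with $N(x)\in\mathscr T(x)$ for all $x\in\mathscr Q$. An integral curve $x(t)$, $0\le t\le s$, which starts in $\mathscr Q$ and remains in $O$, remains in $\mathscr Q$.*

PROOF. By relative closedness it suffices to treat small $s$. We may then suppose that the curve is interior to a closed ball $K\subset O$ on which $N$ is bounded by $L$ and has Lipschitz constant $L$. On the complete space $[0,s]\times(\mathscr Q\cap K)$ set
$$F(t,y)=e^{-Lt}\|x(t)-y\|+\epsilon(s-t).$$
Ekeland's (1974) variational principle gives a point $(t,y)$ with $F(t,y)\le F(0,x(0))=\epsilon s$ such that, for all $(t_1,y_1)$,
$$F(t_1,y_1)\ge F(t,y)-\frac{\epsilon}{2+2L}\{|t_1-t|+\|y_1-y\|\}.\tag{a}$$
For small $\epsilon$, the point $y$ is interior to $K$.

Suppose $t<s$, and choose $y_n=y+s_nN(y)+o(s_n)\in\mathscr Q$ with $s_n\downarrow0$. Then
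$$\|x(t+s_n)-y_n\|\le(1+Ls_n)\|x(t)-y\|+o(s_n).$$
So $F(t+s_n,y_n)\le F(t,y)-\epsilon s_n+o(s_n)$, contrary to (a). Thus $t=s$, and $x(s)$ is within $\epsilon se^{Ls}$ of $\mathscr Q\cap K$. Let $\epsilon\to0$. □

Consider the analytic vector fields $X=h\cdot\partial_\theta+v(\theta,u)\partial_u$ with $h$ constant and $v(\theta,0)=0$. They form a Lie algebra. Each has a locally Lipschitz lift to $\mathbb H$,
$$\hat X(\theta,\xi)=(h,\tfrac12v'(\theta,\Lambda)\xi).$$
In particular, $\hat V_h=(h,-h\cdot\beta^*)$.

Likewise, a map $G(\theta,u)=(\theta+h,\phi(\theta,u))$ with $\phi(\theta,0)=0$ and $\phi'>0$ lifts to
$$\hat G(\theta,\xi)=(\theta+h,\ \phi'(\theta,\Lambda)^{1/2}\xi).$$
The new cumulative hazard is $\phi(\theta,\Lambda)$, so lifting respects composition. Differentiation shows that the local flow $G_s^X$ of $X$ lifts to the local flow of $\hat X$. By (2.3) and Lemma 5.1, *a closed submodel is least favorable if and only if it is invariant under the flows of all the $\hat V_h$.*

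LEMMA 5.2. *If $\mathscr Q$ is locally closed, the fields $X$ such that $\pm\hat X(x)\in\mathscr T(x)$ for all $x\in\mathscr Q$ form a Lie algebra.*

PROOF. They are closed under scalar multiplication. For two such fields $X_1,X_2$, with flows $G^1,G^2$, we have
$$\begin{aligned}G_s^1G_s^2&=\mathrm{id}+s(X_1+X_2)+O(s^2),\\ G_{-s}^2G_{-s}^1G_s^2G_s^1&=\mathrm{id}+s^2[X_1,X_2]+O(s^3),\end{aligned}$$
in $C^1$ on compact sets. The lifts therefore have the corresponding expansions at each $x\in\mathscr Q$. By Lemma 5.1 they carry $x$ into $\mathscr Q$ for small $s$. Hence the lifted sum and bracket are tangent. Changing the signs of the fields gives their negatives. □

Let $\mathscr L$ be the linear span of the fields $[V_i,V_j]$ and all their repeated brackets with $V_1,\dots,V_r$. It is a Lie algebra by the Jacobi identity. Its members have the form $v\partial_u$, and
$$[V_i,v\partial_u]=(\partial_iv-a_iv'+m_iv)\,\partial_u.\tag{5.3}$$
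Put $\mathscr L_\theta=\{v(\theta,\cdot):v\partial_u\in\mathscr L\}$. This is a Lie algebra of functions of $u$ under $[v,w]=vw'-v'w$. The following argument is standard for analytic vector fields; compare Nagano (1966).

LEMMA 5.3. *Let $\phi=\Phi_{\theta,h}$. For every $U>0$, the spaces $\mathscr L_\theta$ and $\{(v\circ\phi)/\phi':v\in\mathscr L_{\theta+h}\}$ have the same closure in $C^1[0,U]$.*

PROOF. For $v\partial_u\in\mathscr L$ put $v_s=v(\theta+sh,\Phi_{\theta,sh})/\Phi_{\theta,sh}'$. By joint analyticity and compactness of $[0,U]$, the map $s\mapsto v_s$ is analytic into $C^1[0,U]$. By (5.3), $\partial_sv_s=w_s$, where $w\partial_u=[V_h,v\partial_u]\in\mathscr L$.

Suppose a continuous linear functional $\ell$ annihilates all the $v_s$ at one value of $s$. Then all derivatives of $\ell(v_s)$ vanish there, and so $\ell(v_s)=0$ for every $s$. Apply the Hahn–Banach theorem at $s=0$ and $s=1$. □

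In the next three lemmas, $r\ge2$ and $k<\infty$. With $S(n,j)$ denoting Stirling numbers of the second kind, define
$$p(u)=\sum_{j=2}^{k-1}(-1)^jS(k,j+1)\frac{j(j-1)}{2(j+1)(j+2)}\,u^{j+2}.\tag{5.4}$$
This polynomial has degree $k+1$ and a zero of order exactly four at the origin.

LEMMA 5.4. *The space $\mathscr L_0$ consists of polynomials divisible by $u^4$. It contains $p$ and has dimension at least two.*

PROOF. An affine change $Z=b+A\tilde Z$ corresponds to the change of variables $(\theta,u)\mapsto(A^T\theta,e^{\theta\cdot b}u)$. This carries $V_h$ to $\tilde V_{A^Th}$ and is the identity on $\theta=0$, so it leaves $\mathscr L_0$ unchanged. We may therefore assume that $EZ=0$ and that $\Sigma$ is the identity.

Put $\mu_n(\theta)=E(\theta\cdot Z)^n$. The generating function of the Stirling numbers gives
$$e^y\exp\{-u(e^y-1)\}=\sum_{n\ge0}\pi_n(u)\frac{y^n}{n!},\qquad\pi_n(u)=\sum_{j=0}^nS(n+1,j+1)(-u)^j.$$
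Consequently
$$m(\theta,u)=\frac{\sum_{n\ge2}\pi_{n-1}(u)\nabla\mu_n(\theta)/n!}{1+\sum_{n\ge2}\pi_n(u)\mu_n(\theta)/n!}.\tag{a}$$
All Taylor coefficients of $m$ at $\theta=0$ are thus polynomials in $u$. This property passes to $a$, to $\omega_{ij}$, and by (5.3) to every member of $\mathscr L$. By (2.5), $\omega_{ij}$ vanishes to order at least four at $u=0$. The operation (5.3) preserves this because $a(\theta,0)=0$. This proves the first assertion.

For $n<k$ the gradient $\nabla\mu_n(\theta)$ is parallel to $\theta$. The function $\mu_k$ is not constant on the unit sphere, which is connected. After a rotation we may thus suppose that $c=\partial_2\mu_k(1,0,\dots,0)\ne0$. On the axis $\theta=(s,0,\dots,0)$, (a) gives
$$m_1=s(1-u)+O(s^2),\qquad m_2=\frac c{k!}s^{k-1}\pi_{k-1}(u)+O(s^k).$$
By (2.5), $B(1-u,\pi_{k-1})=p$. Hence
$$\omega_{12}=\frac c{k!}s^kp(u)+O(s^{k+1}).\tag{b}$$
Applying (5.3) $k$ times with $i=1$ and setting $s=0$ yields $cp\in\mathscr L_0$.

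Suppose that $p$ spans $\mathscr L_0$. By Lemma 5.3, for every $\theta$ the function $\omega_{12}(\theta,\Phi_{0,\theta})/\Phi_{0,\theta}'$ is a multiple of $p$ on $[0,\infty)$. But $m$ and $m'$ are bounded in $u$, so (5.2) and (2.4) show that this function is $O(u^2)$ as $u\to\infty$. It must therefore be zero for every $\theta$, contrary to (b). □

LEMMA 5.5. *The nonzero complex roots of $p$ are positive and simple. There are $k-3$ of them.*

PROOF. Let $R_n(x)=\sum_{j=0}^{n-1}j!\,S(n,j+1)(-x)^j$. The Stirling recurrence gives $R_1=1$ and $R_{n+1}=(1-x)(xR_n)'$. By induction and Rolle's theorem, $R_n$ has $n-1$ distinct zeros in $(0,1]$. Hence $R_k''$ has $k-3$ distinct positive zeros. Termwise integration gives
$$\int_0^\infty p(u)e^{-u/x}\,du=\tfrac12x^5R_k''(x),\qquad x>0.$$
A Laplace transform has no more zeros in its interval of convergence than the transformed function has changes of sign (Pólya and Szegő, 1976, Part V, Problem 80). So $p$ changes sign at least $k-3$ times on $(0,\infty)$. Together with the fourfold zero at the origin, this accounts for all its roots. □

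Let $D=\{c_1<\cdots<c_d\}$ be the set of common positive zeros of $\mathscr L_0$. The last two lemmas give $d\le k-3$.

The next lemma is the main step. It borrows two devices from the theory of Lie algebras of vector fields. One is a Wronskian identity, used by Razmyslov (1985) to recover functions from vector fields. The other is Lüroth's theorem, which also enters the study of subalgebras of Witt algebras; see Buzaglo (2023).

LEMMA 5.6. *For every $U>0$, the closure of $\mathscr L_0$ in $C^1[0,U]$ contains every smooth function that vanishes near $D\cup\{0\}$.*

PROOF. Let $\mathscr A$ be the ring of real polynomials $q$ such that $q\mathscr L_0\subset\mathscr L_0$. It contains the constants. Expanding the brackets gives
$$\sum_{\text{cyclic}}[v_1,[[v_2,v_3],w]]=-2W(v_1,v_2,v_3)\,w,\tag{a}$$
where $W$ is the Wronskian and the sum is over cyclic permutations of the three indices.

By Lemma 5.4 there are $v_1,v_2\in\mathscr L_0$ vanishing at $0$ to orders $4\le n_1<n_2$. Their bracket $v_3$ vanishes to order $n_1+n_2-1>n_2$. So $W$ is a nonzero polynomial with $W(0)=0$, and by (a) it is a nonconstant member of $\mathscr A$.

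The polynomial form of Lüroth's theorem states that a subfield of $R(u)$ containing $R$ and a nonconstant polynomial equals $R(P)$ for some polynomial $P$ (Schinzel, 2000, Sections 1.1–1.2). Apply it to the fraction field of $\mathscr A$, taking $P$ monic with $P(0)=0$. Since $P$ maps the complex plane onto itself, any polynomial in $R(P)$ belongs to $R[P]$. In particular, $\mathscr A\subset R[P]$.

For $v\in\mathscr L_0$, the identity $vq'w=[v,qw]-q[v,w]$ shows that the derivation $v\,d/du$ preserves $\mathscr A$. It therefore preserves $R(P)$, and hence $R[P]$. Taking $v=p$, we obtain a polynomial $F$ with
$$pP'=F(P).$$
Let $n$ be the order of vanishing of $F$ at $0$. At a complex root of $P$ of multiplicity $l$, the order of $p$ must be $l(n-1)+1$. At $u=0$ this order is four, so $n\ge2$. Every root of $P$ is therefore a multiple root of $p$. By Lemma 5.5, $P=u^l$ for some $l\ge1$.

Now consider the ideal $\mathscr J=\{q\in R[P]:qR[P]\subset\mathscr A\}$ of $R[P]$. As a module over $R[W]\subset\mathscr A$, the ring $R[P]$ is generated by finitely many powers of $P$. These powers are ratios of members of $\mathscr A$, and a common denominator belongs to $\mathscr J$. Thus $\mathscr J$ has a nonzero generator $q$.

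For $v\in\mathscr L_0$ and $\psi\in R[P]$,
$$(vq')\psi=v(q\psi)'-q(v\psi')\in\mathscr A.$$
Hence $vq'\in\mathscr J$, so $q$ divides $vq'$, and $v$ vanishes at every root of $q$. The positive roots of $q$ therefore lie in $D$.

Finally, let $c\in(0,U]\setminus D$, and choose $v\in\mathscr L_0$ with $v(c)\ne0$. Any smooth function supported close enough to $c$ can be written as $qv\,\psi(u^l)$ with $\psi$ smooth on $[0,U^l]$. Approximating $\psi$ in $C^1$ by polynomials gives approximants in $\mathscr L_0$. A partition of unity completes the proof. □

PROOF OF THEOREM 4.1. Define $u_j(\theta)=\Phi_{0,\theta}(c_j)$. By Lemma 5.3 these are exactly the common positive zeros of $\mathscr L_\theta$. The same lemma shows that the increasing map $\Phi_{\theta,h}$ carries common zeros onto common zeros. Thus
$$\Phi_{\theta,h}(u_j(\theta))=u_j(\theta+h).\tag{5.5}$$

By Lemmas 5.3 and 5.6, the closure of $\mathscr L_\theta$ in $C^1[0,U]$ contains all smooth functions vanishing near $0,u_1(\theta),\dots,u_d(\theta)$. The derivatives of members of $\mathscr L_\theta$ are therefore dense in
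$$\Big\{w\in L^2[0,U]:\int_0^{u_j(\theta)}w=0\text{ whenever }u_j(\theta)\le U\Big\}.\tag{a}$$

Now let $x=(\theta,\xi)\in\mathscr Q$ and $U=\Lambda(\tau)$. By (2.3) and Lemma 5.2,
$$(h,\,-h\cdot\beta^*+\tfrac12v'(\Lambda)\xi)\in\mathscr T(x)\quad\text{for all }h\in R^r,\ v\in\mathscr L_\theta.\tag{b}$$
The function $\Lambda$ carries $\xi^2dt$ to Lebesgue measure on $[0,U]$, and is one-to-one off a $\xi^2dt$-null set. So $w\mapsto w(\Lambda)\xi$ is an isometry of $L^2[0,U]$ onto the functions in $L^2[0,\tau]$ that vanish on $\{\xi=0\}$. It turns the conditions in (a) into (4.1). Since $\mathscr T(x)$ is closed, (b) gives the result. □

PROOF OF THEOREM 4.2. The set $\mathscr Q(x_0)$ described in the theorem is closed. By (5.5) it is invariant under the flows of the $\hat V_h$, and so it is least favorable.

Let $\mathscr Q$ be any closed least favorable submodel containing $x_0$. Intersections preserve invariance, so we may assume $\mathscr Q\subset\mathscr Q(x_0)$. We must show that each $(\theta_1,\xi_1)\in\mathscr Q(x_0)$ lies in $\mathscr Q$. By invariance we may take $\theta_1=\theta_0$.

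Put $u_0=0$ and $u_{d+1}=\infty$, and let $n$ satisfy $u_n(\theta_0)\le\Lambda_0(\tau)<u_{n+1}(\theta_0)$. Choose $0=t_0<\cdots<t_n$ with $\Lambda_0(t_j)=u_j(\theta_0)$, and set $J_j=(t_{j-1},t_j]$. Throughout $\mathscr Q(x_0)$,
$$\int_{J_j}\xi^2=u_j(\theta)-u_{j-1}(\theta)\quad(1\le j\le n),\qquad\|\xi\|^2\le u_{n+1}(\theta).\tag{a}$$

Since $\mathscr Q$ is closed, we may replace $\xi_1$ by approximations satisfying (a). First replace $\xi_1^2$ by $(1-\epsilon)\xi_1^2+\epsilon\xi_0^2$. Then truncate $\xi_1/\xi_0$ from above and restore the mass of each $J_j$ by rescaling. Thus we may assume that $\xi_1=\xi_0e^b$ with $b$ bounded, and that $\|\xi_1\|^2<u_{n+1}(\theta_0)$.

Consider the locally Lipschitz field
$$N(\theta,\xi)=\Big(0,\ b\xi-\sum_{j=1}^n\frac{\int_{J_j}b\xi^2}{u_j(\theta)-u_{j-1}(\theta)}\,1_{J_j}\xi\Big).$$
By (a) and Theorem 4.1, it is tangent to $\mathscr Q$ within the open set $O=\{0<\|\xi\|^2<u_{n+1}(\theta)\}$. Its integral curve from $x_0$ is $\xi_0e^{sb}$, rescaled on each $J_j$ to keep the mass there constant. The mass on $(t_n,\tau]$ is convex in $s$, so the curve stays in $O$ for $0\le s\le1$. It ends at $(\theta_0,\xi_1)$, which lies in $\mathscr Q$ by Lemma 5.1. □

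PROOF OF COROLLARY 4.1. Part (a) is Theorem 4.2 with $d=0$. For (c), every nonempty level set of $\Psi$ in $\mathscr M$ is closed and invariant under the flows. Apply (a) to one that contains a positive hazard.

For (b), let $\xi_0>0$ a.e., and take an open ball about $(\theta_0,\xi_0)\in\mathscr Q$ in which $\mathscr Q$ is relatively closed. For bounded $b$, the field $(0,b\xi)$ is tangent by Theorem 4.1. Its integral curve $\xi_0e^{sb}$, $0\le s\le1$, lies pointwise between its endpoints. So $\mathscr Q$ contains every point $(\theta_0,\xi_0e^b)$ in the ball, and hence, by approximation, every $(\theta_0,\xi)\in\mathscr M$ in the ball. Any point of $\mathscr M$ close enough to the center is joined to one of these by an integral curve of some $\hat V_h$ inside the ball. Lemma 5.1 finishes the proof. □

PROOF OF THEOREM 3.1. If $Z$ is elliptical, then $E(Z-EZ\mid\theta\cdot Z)$ is a multiple of $\Sigma\theta$. Hence so is $m'(\theta,u)$ for every $u$, and Proposition 2.2 gives $\omega_{ij}=0$. If $r=1$ there are no brackets to consider.

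Under (i), therefore, the complete fields $V_h$ commute, and
$$\Phi_{\theta,h}\circ\Phi_{0,\theta}=\Phi_{0,\theta+h}.$$
Formula (3.1) corresponds to $\xi_{\theta,\gamma}=\Phi_{0,\theta}'(\int_0^{\cdot}\gamma^2)^{1/2}\gamma$. This defines a smooth map of $\mathbb H$ that preserves $\mathscr M$, with a smooth inverse of the same form. The displayed identity gives $\partial_i\xi_{\theta,\gamma}=-\beta_i^*$. Thus (i) implies (ii), and fixing $\gamma$ shows that (ii) implies (iii).

Suppose that (i) fails and (iii) holds. The image of a small parameter neighborhood is then locally closed and least favorable, with finite-dimensional tangent sets. This contradicts Theorem 4.1. So when (i) fails, the set where $I=I_*$ has empty interior. It is closed because $I$ and $I_*$ are continuous. □

PROOF OF THEOREM 3.2. Put $\zeta_i(\theta)=\partial_i\xi_\theta+\beta_i^*(\theta,\xi_\theta)$. By (2.2),
$$\operatorname{tr}(I-I_*)=4\sum_i\int\zeta_i^2M_0\,dt,$$
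and $\zeta_i(\theta_0)=0$. Let $\zeta_{ij}=\partial_j\zeta_i(\theta_0)$. The mean over the sphere is
$$\frac{4\epsilon^2}{r}\sum_{i,j}\int\zeta_{ij}^2M_0\,dt+o(\epsilon^2).\tag{a}$$

At $\theta_0$ we have $\partial_j\xi=-\frac12m_j\xi$ and $\partial_j\Lambda=-a_j$. Therefore
$$\zeta_{ij}=\partial_j\partial_i\xi+\tfrac12(\partial_jm_i-a_jm_i'-\tfrac12m_im_j)\xi.$$
By (5.2), $\zeta_{ij}-\zeta_{ji}=\frac12\omega_{ij}'(\theta_0,\Lambda)\xi$. The inequality $\zeta_{ij}^2+\zeta_{ji}^2\ge\frac12(\zeta_{ij}-\zeta_{ji})^2$ in (a) now gives (3.2), with equality when $(\zeta_{ij})$ is antisymmetric.

The submodel $\Lambda_{\theta_0+h}=\Phi_{\theta_0,h}(\Lambda_{\theta_0})$ follows $\hat V_h$ along each ray. It is smooth and satisfies $\sum_ih_i\zeta_i(\theta_0+h)=0$ for all $h$. This forces $\zeta_i(\theta_0)=0$ and $\zeta_{ij}=-\zeta_{ji}$. □

## 6. Examples, continued.

EXAMPLE 1. *Two samples.* Let $P(Z=1)=\nu=1-P(Z=0)$. Theorem 3.1 gives an adaptive form. Integrating $m$ shows that $\Phi=\Phi_{0,\theta}(u)$ in (3.1) is the solution of
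$$\frac{\partial\Phi}{\partial\theta}=\frac1{e^\theta-1}\log\frac{1-\nu+\nu e^\theta\exp\{-(e^\theta-1)\Phi\}}{1-\nu+\nu e^\theta},\qquad\Phi\big|_{\theta=0}=u,$$
with the right side extended continuously to $\theta=0$. A statistician who is told the whole function $\gamma$ faces a one-parameter problem. The partial likelihood estimator, which ignores $\gamma$, is efficient in that problem at every $\theta$.

EXAMPLE 2. *Three or more samples.* Some group has probability in $(0,1/3]$. Its indicator is an affine function of $Z$ with a nonzero third central moment. So $k=3$ and $d=0$ for every allocation, including equal allocation. By Corollary 4.1, every proper closed submodel containing a positive hazard has more information than $I_*$ at some point, in some direction.

EXAMPLE 3. *A randomized trial with covariates.* Here too $d=0$. With unequal allocation this follows from $k=3$. With equal allocation all third central moments may vanish, as in a balanced factorial design, and a further calculation is needed.

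On the axis $\theta=(s,0,\dots,0)$ the function $m_2$ is constant, and (5.1) gives
$$m_1=\tanh(s-u\sinh s),\qquad\partial_2m_2=\operatorname{Var}(Z_2)\{1-u(\cosh s+m_1\sinh s)\}.$$
Thus $\omega_{12}=0$ on the axis. By (5.3), $\mathscr L_\theta$ contains $\partial_2\omega_{12}=B(m_1,\partial_2m_2)$, which is a nonzero multiple of
$$v_s=B(m_1,\ u+um_1\tanh s).$$
We have
$$m_1=s(1-u)-s^3\Big\{\frac u6+\frac{(1-u)^3}3\Big\}+s^5\Big\{-\frac u{120}+\frac{u(1-u)^2}6+\frac{2(1-u)^5}{15}\Big\}+O(s^7).$$
Substitution in (2.5) yields
$$\frac{v_s(u)}{u^4}=s^3\Big(\frac u{20}-\frac16\Big)+s^5\Big(\frac16-\frac{11u}{40}+\frac{31u^2}{180}-\frac{2u^3}{63}\Big)+O(s^7).\tag{6.1}$$
In particular $\omega_{12}$ does not vanish identically, so $Z$ is not elliptical.

Suppose $d>0$, and put $u(s)=u_1(s,0,\dots,0)$. This must be a zero of $v_s$ for every $s$, so $u(0)=10/3$. By (5.5), $du/ds=-a_1=-s(u-u^2/2)+O(s^3)$, and hence
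$$u(s)=\tfrac{10}3+\tfrac{10}9s^2+O(s^4).$$
Along this curve the right side of (6.1) equals $\frac{295}{6804}s^5+O(s^7)$, which is not identically zero. Therefore $d=0$, and Corollary 4.1 applies.

EXAMPLE 4. *Circular designs.* The uniform law on a circle is elliptical, so the model has an adaptive form and is a disjoint union of two-parameter least favorable submodels.

For the regular $N$-gon, $N\ge3$, the average of $\cos^n(\varphi-2\pi j/N)$ over $j$ is free of $\varphi$ for $n<N$ but not for $n=N$. Hence $k=N$. However large $N$ is, no regular parametric submodel is least favorable. Every closed least favorable submodel through a positive hazard contains the whole set (4.2), which is cut out by at most $N-3$ levels.

## REFERENCES

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100–1120.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* **11** 432–452.

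Bony, J.-M. (1969). Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* **19** 277–304.

Brezis, H. (1970). On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.* **23** 261–263.

Buzaglo, L. (2023). Enveloping algebras of Krichever–Novikov algebras are not noetherian. *Algebr. Represent. Theory* **26** 2085–2111.

Cox, D. R. (1972). Regression models and life-tables (with discussion). *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference (with discussion). *J. Roy. Statist. Soc. Ser. B* **49** 1–39.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *J. Amer. Statist. Assoc.* **72** 557–565.

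Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* **47** 324–353.

Jullum, M. and Hjort, N. L. (2019). What price semiparametric Cox regression? *Lifetime Data Anal.* **25** 406–438.

Kalbfleisch, J. D. (1974). Some efficiency calculations for survival distributions. *Biometrika* **61** 31–38.

Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood (with discussion). *J. Amer. Statist. Assoc.* **95** 449–485.

Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* **18** 398–404.

Oakes, D. (1977). The asymptotic information in censored survival data. *Biometrika* **64** 441–448.

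Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II.* Springer, New York.

Razmyslov, Yu. P. (1985). Simple Lie algebras satisfying the standard Lie identity of degree 5. *Izv. Akad. Nauk SSSR Ser. Mat.* **49** 592–634.

Schinzel, A. (2000). *Polynomials with Special Regard to Reducibility.* Cambridge Univ. Press.

Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* **20** 1768–1802.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–195. Univ. of California Press.

van der Laan, M. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostat.* **12** 351–378.
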